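# What the spectral envelope and optimal scalings determine about a categorical time series

Claude

*Autonomous unpublished manuscript*

The spectral envelope and optimal scalings keep one eigenvalue and one eigenvector of a spectral matrix at each frequency and discard the rest. This article determines how much is lost. With at least four categories, these features on any frequency band determine almost every first-order Markov chain among first-order chains, up to time reversal. The same holds for semi-Markov chains whose state-specific hazards are constant beyond a fixed duration. Among Markov chains of any given order, the features of almost every chain determine the joint distribution of two observations at every lag, up to one global time reversal and with Lipschitz stability. Outside finite-memory models the loss is given by an exact exponent. Consider a series with an independent noise component and a meromorphic spectral matrix with distinct eigenvalues, and alternatives whose covariances differ from its own by geometrically decaying amounts. A feature error $\varepsilon$ then leaves a worst-case error $\varepsilon^{\kappa+o(1)}$ in the real part of the spectral matrix, where $\kappa<1$ is a harmonic measure on the Riemann surface of the eigenvalues.

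AMS 2000 subject classifications: Primary 62M15, 62M05; secondary 62H30, 30C85.

Keywords and phrases: Categorical time series, Harmonic measure, Identifiability, Markov chain, Optimal scaling, Spectral envelope.

## 1. INTRODUCTION

The spectral envelope of Stoffer, Tyler and McDougall [20] is a standard tool for finding cycles in categorical data such as DNA sequences and sleep stages [21, 13]. At each frequency it reports the largest normalized power that any numerical coding of the categories can produce. The coding that attains it is the optimal scaling. The two features now serve as a summary of the whole series in classification [14] and clustering [5], and the envelope is also used to train generative models [9].

These uses rest on the expectation that little is lost in the summary. Bruce [5] proposes the features as a replacement for Markov models, whose size grows exponentially with their order. The consistency theorems in [5, 14] assume that different groups have different features. They do not say when different processes have different features, and there is reason for doubt. With $S$ categories, the features omit the imaginary part of the spectral matrix and all but one of the $S-1$ eigenpairs of its real part. Feature selection then discards many of the frequencies as well.

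Earlier work mostly runs in the forward direction. The envelope of a circulant Markov chain is computed in [9], and power spectra of hidden Markov models in [18]. Very different processes are known to share a power spectrum [1, 18]. Identification of a Markov chain from another time-symmetric summary, its occupation law, is studied in [16]. I am not aware of an earlier treatment of the inverse problem for the spectral envelope.

This article gives two answers. The first concerns finite-memory models with $S\ge4$, including the first-order Markov and semi-Markov models that underlie model-based clustering [15, 6]. For almost every chain, the discarded eigenpairs can be recovered from the retained one. Among models of the same size, the imaginary part can be recovered too, up to a single sign. In the first-order and semi-Markov families considered here, the features therefore lose only the direction of time. For chains of arbitrary order they retain all lagged pair distributions, up to that direction.

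The second answer concerns alternatives with infinite memory. Under an analyticity assumption and a noise assumption, we find the exact exponent relating error in the features to error in the real spectral matrix. The exponent is below one even when every frequency is used, and it can be zero.

Several classical ideas are used. The eigenvalues of an analytic matrix are branches of multivalued functions [12, 2], so one of them can determine others, as Bender and Wu [3] observed for the anharmonic oscillator. Errors in analytic continuation obey two-constants bounds [7, 22], and our matching lower bound uses a device of Bremermann [4]. The work here is to show that the branches are connected for Markov chains, to recover the marginal distribution and the imaginary part, and to realize the extremal perturbations by categorical series.

Section 2 sets out the features and models. Section 3 states the results, and Section 4 applies them to clustering and feature selection. Section 5 discusses what remains open. Proofs are given in the Appendix.

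## 2. FREQUENCY DOMAIN FEATURES AND MODELS

### 2.1 Spectral envelope and optimal scalings

All series are stationary, have summable covariances, and take values in $\{c_1,\dots,c_S\}$ with marginal probabilities $\pi_s>0$. Throughout, $S\ge3$ and $d=S-1$. Let $Y_t$ be the vector of indicators of the first $d$ categories of $X_t$, and put $\Gamma(h)=\mathrm{Cov}[Y_0,Y_h]$ and $V=\Gamma(0)$. Knowing $\pi$ and $\Gamma(h)$ is equivalent to knowing the law of $(X_0,X_h)$. A prime denotes transposition without conjugation, and $\mathrm{sym}(Z)=(Z+Z')/2$.

Write $x=\cos 2\pi\omega$ for $\omega\in[0,1/2]$, and let $T_h$ be the Chebyshev polynomials. The real part of the spectral matrix and its normalized version are

$$F(x)=V+2\sum_{h\ge1}T_h(x)\,\mathrm{sym}\,\Gamma(h),\qquad M(x)=V^{-1}F(x).$$

In particular,

$$2\int_0^{1/2}M(\cos2\pi\omega)\,d\omega=I. \tag{1}$$

**Definition 1.** The spectral envelope $\lambda(\omega)$ is the largest eigenvalue of $M(x)$. The optimal scalings $\gamma(\omega)$ are a corresponding eigenvector with $\gamma'V\gamma=1$, chosen measurably.

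These are the variance-normalized scalings of [20, 5], with $c_S$ coded as zero. Reversing time transposes every $\Gamma(h)$, so it leaves both features unchanged.

### 2.2 A distance measure

A *band* $\Omega\subset[0,1/2]$ is a finite union of closed intervals of positive length. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken over $\Omega$. Standardize the features by $l=\lambda/\|\lambda\|_2$ and $u=\gamma/\|\gamma\|_2$, and mark the quantities of a second series $\tilde X$ with a tilde. Define

$$D(X,\tilde X)^2=\int_\Omega(l-\tilde l)^2\,d\omega+\int_\Omega\min_\pm|u\pm\tilde u|^2\,d\omega. \tag{2}$$

For $\Omega=[0,1/2]$, the distance of [5] divided by the series length is a Riemann sum for (2), apart from the minimum over signs. Imposing a sign convention can only increase $D$, and all results below remain true with one.

Lagged pair distributions are compared up to time reversal by

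$$\Delta(X,\tilde X)=|\tilde\pi-\pi|+\min\Big\{\sup_{h\ge0}|\tilde\Gamma(h)-\Gamma(h)|,\ \sup_{h\ge0}|\tilde\Gamma(h)-\Gamma(h)'|\Big\}.$$

### 2.3 Finite-memory models

**Definition 2.** A series belongs to $\mathcal R_n$ if $\Gamma(h)=B_1A^hB_2$ for all $h\ge0$, where the matrices are real and $A$ is $n\times n$ with spectral radius below one.

Every hidden Markov model with a finite, irreducible, aperiodic hidden chain lies in some $\mathcal R_n$. Summing the series for $F$ gives

$$F(x)=\mathrm{sym}\{B_1(I-A^2)(I+A^2-2xA)^{-1}B_2\}. \tag{3}$$

The polynomial $q(x)=\det(I+A^2-2xA)$ is positive on $[-1,1]$. Both $q$ and the polynomial matrix $N=qM$ have degree at most $n$.

We consider three families. Each is indexed by an open set of parameters $\theta$ on which all the probabilities named below lie strictly between zero and one.

1. *Markov chains of order $p$*, with unrestricted transition probabilities. Here $n=S^p-1$.
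2. *Semi-Markov chains with horizon $r$.* A visit to $c_s$ that has lasted $k$ steps ends with a probability depending on $s$ and $\min(k,r)$. The series then moves to $c_t\ne c_s$ with probability $P_{st}$. Here $n=Sr-1$.
3. *Additive chains of order $p$*, for which $\mathrm E[Y_t\mid\text{past}]=a_0+\sum_{k=1}^pA_kY_{t-k}$. Mixture transition distribution models [17] have this form. Here $n=pd$.

In each case $A$ is the transition operator acting on a space of functions modulo constants. The spaces consist, respectively, of the functions of the last $p$ symbols, the functions of the current category and truncated duration, and the additive functions of the last $p$ symbols. The columns of $B_2$ are the coordinates of $Y_0$, and $B_1$ takes covariance with $Y_0$. Thus $A$ is polynomial in $\theta$, $B_1$ is rational and $B_2$ is constant. Each family contains the first-order chains with positive transition probabilities.

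## 3. INFORMATION RETAINED BY THE FEATURES

### 3.1 Recovery under finite memory

Let $X\in\mathcal R_n$. Two conditions are placed on $X$, and neither is required of the series with which it is compared.

**Assumption 1** (Irreducibility). *The polynomial $\det(\Lambda I-M(x))$ in $\Lambda$ is irreducible over $\mathbb C(x)$.*

**Assumption 2** (Irreversibility). *$A$ has distinct nonzero eigenvalues $\mu_1,\dots,\mu_n$. In the expansion $\Gamma(h)=\sum_i\mu_i^hR_i$, the matrix $\sum_{i\in\mathcal I}R_i$ is not symmetric for any proper nonempty subset $\mathcal I$ of $\{1,\dots,n\}$.*

**Theorem 1.** *Let $X\in\mathcal R_n$ satisfy Assumptions 1 and 2.*

*(a) Let $\tilde X\in\mathcal R_m$, with $m$ arbitrary, and let $a>0$. Suppose that $\tilde\lambda=a\lambda$ and $\tilde\gamma\propto\gamma$ at more than*

$$d(m+n)+nd(d-1)/2 \tag{4}$$

*frequencies in $[0,1/2]$. Then $\tilde\pi=\pi$ and $\tilde F=F$.*

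*(b) If in addition $m\le n$, then $\Delta(X,\tilde X)=0$.*

*(c) For every band there is a constant $C$, depending on $X$ and the band, such that*

$$\Delta(X,\tilde X)\le C\,D(X,\tilde X)\quad\text{for all }\tilde X\in\mathcal R_n.$$

### 3.2 Almost every chain

**Theorem 2.** *Let $S\ge4$. In each family of Section 2.3, and for every $p\ge1$ or $r\ge1$, Assumptions 1 and 2 hold for all $\theta$ outside the zero set of a nonzero polynomial.*

In the smaller families, the pair distributions determine the law of the whole process.

**Corollary 1.** *Let $X$ be a member of one of the families that satisfies Assumptions 1 and 2. Let $\tilde X$ be any member of the same family, and fix any band.*

*(a) In the first-order Markov and semi-Markov families, $D(X,\tilde X)=0$ if and only if $\tilde X$ has the law of $X$ or of its time reversal.*

*(b) In the first-order family, $\min\{|\tilde P-P|,|\tilde P-P^*|\}\le C\,D(X,\tilde X)$. Here $P$, $P^*$ and $\tilde P$ are the transition matrices of $X$, its reversal and $\tilde X$.*

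*(c) In the additive family, at most one member other than $X$ has $D(X,\tilde X)=0$.*

Theorem 2 does not extend to first-order chains with $S=3$. Every function of a $2\times2$ matrix $A$ is a linear combination of $I$ and $A$. By (3), $M(x)$ then has constant eigenvectors, and Assumption 1 fails. The exceptional set is also needed, as the next example shows.

**Example 1. Reversible chains.** Let $X$ be a reversible first-order chain with positive transition probabilities and distinct nonunit eigenvalues $\mu_1,\dots,\mu_d$. The eigenvectors of $M(x)$ are the right eigenvectors of the chain, taken modulo constants. Its eigenvalues are $(1-\mu_i^2)/(1+\mu_i^2-2\mu_ix)$. The identity

$$(1+\mu^2-2\mu x)^2-(1-\mu^2)^2(1-x^2)=\{(1+\mu^2)x-2\mu\}^2$$

shows that $\lambda(\omega)\le1/\sin2\pi\omega$, with equality exactly where $\cos2\pi\omega=2\mu_i/(1+\mu_i^2)$. Over the full frequency range, the $d$ points of contact give the eigenvalues of the chain, and the scalings there give its eigenvectors. On a narrower band, an eigenvalue of $M$ may stay strictly below the envelope. The corresponding $\mu_i$ can then be perturbed without changing either feature on the band.

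### 3.3 The exact loss without finite memory

Fix $\rho\in(0,1)$, $L>0$ and $0<\pi_0\le\min_s\pi_s$. Let $\mathcal N$ be the class of all series $\tilde X$ with

$$\min_s\tilde\pi_s\ge\pi_0,\qquad|\tilde\Gamma(h)-\Gamma(h)|\le L\rho^h\quad(h\ge1).$$

Let $\mathcal E_\rho=\{(z+z^{-1})/2:\rho<|z|\le1\}$, an open ellipse containing $[-1,1]$.

**Assumption 3** (Analyticity). *$F$ extends meromorphically to a neighborhood of the closure of $\mathcal E_\rho$, and $M(x)$ has $d$ distinct eigenvalues for some $x\in[-1,1]$.*

**Assumption 4** (Noise). *There is a stationary pair $(J_t,Z_t)$, and an independent sequence $U_t$ of independent uniform categories, such that $X_t=U_t$ if $J_t=1$ and $X_t=Z_t$ otherwise. Moreover $\inf_{h\ge1}\mathrm P(J_0=J_h=1)>0$.*

The extension in Assumption 3 exists for every $\rho$ when $X\in\mathcal R_n$. It also exists when the covariances decay geometrically at a rate below $\rho$. Assumption 4 holds for every Markov chain of finite order with positive transition probabilities (Lemma 4), hence throughout the three families.

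Let $\Sigma$ be the Riemann surface of the eigenvalues of $M$ over $\mathcal E_\rho$. It is a $d$-sheeted branched cover and may be disconnected. By Rellich's theorem [12], the eigenvalues are holomorphic near $[-1,1]$, so the part of $\Sigma$ above $[-1,1]$ consists of $d$ disjoint segments.

Let $K$ be the closure of the set of points above the band at which the eigenvalue is simple and largest. This finite union of subsegments is the part of $\Sigma$ that the features report. Let $\varphi$ be its harmonic measure: the continuous function that equals one on $K$, is harmonic on $\Sigma\setminus K$, and tends to zero at the boundary. Define

$$\kappa=\min\{\varphi(\zeta):\zeta\in\Sigma\text{ lies above }[-1,1]\}. \tag{5}$$

By the maximum principle $\kappa<1$, and $\kappa>0$ exactly when $K$ meets every component of $\Sigma$.

**Theorem 3.** *Suppose that Assumption 3 holds, and let $\eta>0$.*

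*(a) If $\kappa>\eta$, there is a constant $C$ such that, for all $\tilde X\in\mathcal N$,*

$$|\tilde\pi-\pi|+\max_{[-1,1]}|\tilde F-F|\le C\,D(X,\tilde X)^{\kappa-\eta}.$$

*(b) Suppose that Assumption 4 also holds. There is $c>0$ such that, for all small $\varepsilon$, some $\tilde X\in\mathcal N$ has $\tilde\pi=\pi$, has $\tilde\gamma=\gamma$ at every frequency, and satisfies*

$$D(X,\tilde X)\le\varepsilon,\qquad\max_{[-1,1]}|\tilde F-F|\ge c\,\varepsilon^{\kappa+\eta}.$$

*If $\kappa=0$, some $\tilde X\in\mathcal N$ with $\tilde F\ne F$ has exactly the features of $X$ on the band.*

Under both assumptions, therefore,

$$\sup\Big\{\max_{[-1,1]}|\tilde F-F|:\ \tilde X\in\mathcal N,\ D(X,\tilde X)\le\varepsilon\Big\}=\varepsilon^{\kappa+o(1)}.$$

**Example 2. A threshold in the decay rate.** Take $S=3$, uniform marginals and

$$V^{-1/2}F(x)V^{-1/2}=I+t\begin{pmatrix}x&2x^2-1\\2x^2-1&-x\end{pmatrix}$$

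with $t>0$ small. To obtain such a series satisfying Assumption 4, apply Lemma 5 to an independent uniform sequence, with $4t$ in place of $t$. Then replace each symbol by uniform noise with probability $1/2$.

The eigenvalues are $1\pm t(4x^4-3x^2+1)^{1/2}$. Their branch points $(\pm\sqrt7\pm i)/4$ lie on the boundary of $\mathcal E_{\rho^*}$, where $\rho^*+1/\rho^*=(3+\sqrt2)^{1/2}$, so that $\rho^*\approx0.729$. If $\rho<\rho^*$, the surface is connected, and the features on any band determine $F$ within $\mathcal N$. If $\rho\ge\rho^*$, the features fail to determine $F$ even when every frequency is used.

## 4. IMPLICATIONS FOR CLUSTERING AND FEATURE SELECTION

### 4.1 Separation of clusters

Assumption 3 of [5] asks that the summed squared feature differences between distinct clusters grow linearly in the series length. It can now be stated in terms of the processes.

**Corollary 2.** *Suppose that the clusters are members of one first-order Markov or semi-Markov family, each satisfying Assumptions 1 and 2. The separation assumption of [5] holds for all sufficiently long series if and only if no two clusters have equal or mutually reversed laws.*

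The theorems also show how accurately the features must be estimated. Since $D$ satisfies the triangle inequality, a series is assigned to the correct one of two known centers whenever its feature error is below half their distance. In the setting of Theorem 1, an error of order $\delta$ is therefore small enough to separate clusters with $\Delta\ge\delta$. In the setting of Theorem 3 with $\kappa>0$, clusters whose real spectral matrices differ by $\delta$ can be as close as $\delta^{1/\kappa+o(1)}$, and no closer.

### 4.2 Feature selection

Under Theorem 1, any set of frequencies larger than (4) preserves identifiability, provided both features are kept at those frequencies. This number does not depend on the series length or on where the frequencies lie. Their placement does affect the constant in Theorem 1(c) and the exponent in (5). For reversible dynamics, Example 1 shows that restricting to low frequencies can remove some modes entirely.

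## 5. CONCLUSION

For almost every first-order Markov or semi-Markov chain in the families studied here, with at least four categories, the spectral envelope and optimal scalings lose only the direction of time. Against alternatives with infinite memory, and under Assumptions 3 and 4, their loss is measured exactly by (5).

Three limitations remain. For unrestricted chains of order $p\ge2$ we recover all lagged pair distributions, but we have not proved that these determine the transition probabilities. The constants are not uniform, and they must deteriorate near chains that are not identified. Finally, the results concern population features. Theorem 3(b) limits what can be guaranteed from the accuracy of estimated features, and it is not a lower bound for procedures that use the raw series.

## APPENDIX A. PROOFS

### A.1 Preliminaries

Constants may depend on $X$, the band and the fixed parameters of a statement, but not on $\tilde X$. Write $D=D(X,\tilde X)$ and $a=\|\tilde\lambda\|_2/\|\lambda\|_2$. Choose the sign of $\tilde u$ at each frequency so that $|u-\tilde u|$ attains the minimum in (2). The two eigenvalue equations give

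$$(a^{-1}\tilde M-M)u=a^{-1}\tilde M(u-\tilde u)+\|\lambda\|_2(\tilde l\tilde u-lu). \tag{6}$$

By the Cauchy–Schwarz inequality, $\|u-\tilde u\|_1\le D$ and $\|\tilde l\tilde u-lu\|_1\le2D$.

**Lemma 1.** *If $\tilde V/|\tilde V|=cV+O(\delta)$ for some real $c$, then $\tilde\pi=\pi+O(\delta)$, and hence $\tilde V=V+O(\delta)$.*

*Proof.* We may take $\delta$ small, so that $|c|$ is bounded away from zero and infinity. The covariance matrix of all $S$ indicators is a linear function of $V$, and its off-diagonal entries are $-\pi_s\pi_t$. Therefore $\tilde\pi_s\tilde\pi_t=|\tilde V|\{c\pi_s\pi_t+O(\delta)\}$ for $s\ne t$. Given $s\ne s'$, choose a third index $t$ and divide to obtain $\tilde\pi_s/\tilde\pi_{s'}=\pi_s/\pi_{s'}+O(\delta)$. Both vectors sum to one, which proves the claim. □

**Lemma 2.** *Let $X\in\mathcal R_n$ satisfy Assumption 1.*

*(a) If a polynomial matrix $\Xi(x)$ of degree at most $k$ satisfies $\Xi\gamma=0$ at more than $dk+nd(d-1)/2$ frequencies, then $\Xi=0$.*

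*(b) A constant matrix $Z$ with $ZM=M'Z$ on $[-1,1]$ is a multiple of $V$.*

*Proof.* By Assumption 1, $M$ has no proper nonzero invariant subspace in $\mathbb C(x)^d$, whether it acts on rows or on columns.

For (a), suppose that $\xi$ is a nonzero row of $\Xi$. The rows $\xi,\xi N,\dots,\xi N^{d-1}$ span an invariant subspace, so their determinant is a nonzero polynomial. Its degree is at most $dk+nd(d-1)/2$. Since $\gamma$ is an eigenvector of $N$, all these rows annihilate $\gamma$ wherever $\xi$ does. The determinant thus has more zeros than its degree, a contradiction.

For (b), the identity $M'=VMV^{-1}$ shows that $V^{-1}Z$ commutes with $M$. An eigenspace of this constant matrix is invariant under $M$, so it is the whole space. □

**Lemma 3.** *Let $R$ be a nonsymmetric complex matrix of rank one. There is $C$ such that every $\tilde R$ of rank at most one satisfies*

$$\min\{|\tilde R-R|,|\tilde R-R'|\}\le C\,|\mathrm{sym}\,\tilde R-\mathrm{sym}\,R|.$$

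*Proof.* Write $R=bc'$, where $b$ and $c$ are linearly independent. The quadratic form of $\mathrm{sym}\,R$ is $(b'y)(c'y)$. By unique factorization, $\mathrm{sym}\,\tilde R=\mathrm{sym}\,R$ only for $\tilde R\in\{R,R'\}$. Similarly $\mathrm{sym}\,\tilde R=0$ only for $\tilde R=0$, so $|\tilde R|\le C|\mathrm{sym}\,\tilde R|$ by homogeneity.

By compactness and transposition, it remains to prove the bound near $R$. For this it suffices that $\mathrm{sym}$ be injective on the tangent space $\{by'+zc'\}$ of the rank-one matrices at $R$. In a basis beginning with $b,c$, that space consists of the matrices supported on the first row and second column. None of them is antisymmetric except zero. □

**Lemma 4.** *A Markov chain of order $p$ with positive transition probabilities satisfies Assumption 4.*

*Proof.* Mark the integers by fair coin tosses independent of $X$. Call $t$ a start if it is marked and no other mark lies within distance $2p$. Call $\{t,\dots,t+p\}$ its block.

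No window of $p+1$ consecutive times meets two blocks. Given the marks and the symbols outside the blocks, the blocks are therefore independent. The conditional probability of a word in a block is proportional to a product of $2p+1$ transition probabilities. It is thus at least $\delta S^{-(p+1)}$ for a fixed $\delta\in(0,1)$.

We can consequently generate each block as follows. With probability $\delta$, set $J_t=1$ throughout the block and fill it from $U$. Otherwise fill it from the residual distribution. Set $J_t=0$ at all other times. For $h\le p$ consider a start at $0$, and for $h>p$ consider starts at $-p$ and $h$. In either case $\mathrm P(J_0=J_h=1)\ge\delta^22^{-8p-2}$. □

**Lemma 5.** *Under Assumption 4 there is $c>0$ with the following property. For any real matrices $E_h$ with $|E_h|\le c\rho^h$, there is a series with $\tilde\pi=\pi$ and $\tilde\Gamma(h)=\Gamma(h)+E_h$ for all $h\ge1$.*

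*Proof.* Put $w_{hij}=(E_h)_{ij}/\mathrm P(J_0=J_h=1)$. Let $\sigma_t^{hij}$ be independent fair signs, independent of $(J,Z)$. Given the signs, draw $\tilde U_t$ independently, assigning to each category $s\le d$ the probability

$$\frac1S+\sum_{h,i,j}|w_{hij}|^{1/2}\Big\{\sigma_t^{hij}1(s=i)+\mathrm{sign}(w_{hij})\,\sigma_{t-h}^{hij}1(s=j)\Big\}.$$

Give the remaining probability to $c_S$. These are probabilities when $c$ is small, since $\sum|w_{hij}|^{1/2}=O(c^{1/2})$.

The marginals of $\tilde U$ are uniform. The only signs shared by times $0$ and $h$ are the $\sigma_0^{hij}$, so the lag-$h$ covariance matrix of $\tilde U$ is $(w_{hij})_{ij}$. Now replace $U$ by $\tilde U$ in Assumption 4. The law of the pair at times $0$ and $h$ changes only on the event $J_0=J_h=1$, and the resulting change in $\Gamma(h)$ is $E_h$. □

The last lemma is a form of Bremermann's approximation argument [4].

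**Lemma 6.** *Let $v$ be continuous and subharmonic on a Riemann surface $W$ without compact components. Let $W_0\subset W$ be compact, $\zeta_0\in W_0$ and $\eta>0$. There are an integer $j\ge1$ and a holomorphic function $g$ on $W$ with $|g|\le e^{jv}$ on $W_0$ and $|g(\zeta_0)|\ge e^{j(v(\zeta_0)-2\eta)}$.*

*Proof.* The manifold $W\times\mathbb C$ is Stein. In a Stein manifold, the holomorphic and plurisubharmonic hulls of a compact set coincide [10, Sections 4.3 and 5.2].

The plurisubharmonic function $\log|w|+v(\zeta)$ is nonpositive on the compact set $\{\zeta\in W_0,\ |w|\le e^{-v(\zeta)}\}$. It equals $\eta$ at $(\zeta_0,w_0)$, where $w_0=e^{\eta-v(\zeta_0)}$. Some holomorphic function therefore has modulus at most one on that set and greater than one at this point. Raising it to a power gives $\Phi=\sum_{j\ge0}g_j(\zeta)w^j$ with $|\Phi(\zeta_0,w_0)|>\sum_{j\ge0}e^{-j\eta}$.

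Cauchy's inequality gives $|g_j|\le e^{jv}$ on $W_0$. For some $j$ we have $|g_j(\zeta_0)|w_0^j>e^{-j\eta}$, and this $j$ is not zero because $|g_0(\zeta_0)|\le1$. Take $g=g_j$. □

### A.2 Proof of Theorem 1

*Proof of (a).* With $a$ as in the statement, $\Xi=q\tilde q(\tilde M-aM)$ is a polynomial matrix of degree at most $m+n$. It annihilates $\gamma$ at each of the given frequencies. Lemma 2(a) gives $\tilde M=aM$, and (1) gives $a=1$. Since $\tilde VM=\tilde F$ is symmetric, Lemma 2(b) shows that $\tilde V$ is a multiple of $V$. Lemma 1 gives $\tilde\pi=\pi$, and hence $\tilde F=F$. □

*Proof of (c).* As $\Delta$ is bounded, we may assume that $D$ is small.

*Step 1: the discarded eigenpairs.* Measure polynomials by the Euclidean norm of their coefficients. Let $Q=\tilde q/|\tilde q|$ and $G=a^{-1}Q\tilde M$, both of degree at most $n$. Multiplying (6) by $qQ$ gives

$$\|(qG-QN)u\|_1\le C(1+|G|)D.$$

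By Lemma 2(a), $\Xi\mapsto\|\Xi u\|_1$ is a norm on the polynomial matrices of degree at most $2n$. Hence $|qG-QN|\le C(1+|G|)D$. Since $|G|\le C|qG|$, it follows that $G$ is bounded for small $D$. Therefore

$$qG-QN=O(D). \tag{7}$$

The polynomial $q$ has the $n$ distinct roots $x_i=(\mu_i+\mu_i^{-1})/2$, and (3) becomes

$$F(x)=\sum_{i=1}^n\frac{1-\mu_i^2}{2\mu_i(x_i-x)}\,\mathrm{sym}\,R_i. \tag{8}$$

We have $n\ge d\ge2$ because $V$ is nonsingular. Each $R_i$ has rank at most one, and it is nonsymmetric by Assumption 2. So $\mathrm{sym}\,R_i\neq0$ and $N(x_i)\ne0$.

Evaluating (7) at $x_i$ gives $Q(x_i)=O(D)$. By interpolation, $Q=cq+O(D)$ for a scalar $c$ with $|c|$ bounded away from zero and infinity. Then (7) gives $G=cN+O(D)$. Thus $a^{-1}\tilde M=G/Q=M+O(D)$, uniformly on any fixed compact set avoiding the $x_i$. Equation (1) gives $a=1+O(D)$, so $\tilde M=M+O(D)$ on such sets.

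*Step 2: the marginal distribution.* Put $Z=\tilde V/|\tilde V|$. Since $Z\tilde M$ is symmetric, $ZM-M'Z=O(D)$ on $[-1,1]$. By Lemma 2(b), $Z$ lies within $O(D)$ of a multiple of $V$. Lemma 1 gives $\tilde\pi=\pi+O(D)$. Hence $\tilde F=F+O(D)$ on compact sets avoiding the $x_i$.

*Step 3: the imaginary part.* The polynomial $Q$ has a simple root within $O(D)$ of each $x_i$. So $\tilde A$ has $n$ distinct eigenvalues $\tilde\mu_i=\mu_i+O(D)$, and $\tilde\Gamma(h)=\sum_i\tilde\mu_i^h\tilde R_i$ with each $\tilde R_i$ of rank at most one. Integrating (8) and its counterpart around $x_i$ gives $\mathrm{sym}\,\tilde R_i=\mathrm{sym}\,R_i+O(D)$.

By Lemma 3, each $\tilde R_i$ lies within $O(D)$ of $R_i$ or of $R_i'$. Let $\mathcal I$ be the set of indices of the second kind. Then

$$\tilde V=\sum_i\tilde R_i=V-\sum_{i\in\mathcal I}(R_i-R_i')+O(D).$$

Taking antisymmetric parts shows that the sum over $\mathcal I$ is $O(D)$. For small $D$, Assumption 2 forces $\mathcal I$ to be empty or to contain every index. The $|\tilde\mu_i|$ are bounded away from one, so $\tilde\mu_i^h-\mu_i^h=O(D)$ uniformly in $h$. Therefore $\Delta=O(D)$. □

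*Proof of (b).* By (a), $\tilde M=M$ and $\tilde V=V$. Under Assumption 1 the eigenvalues are distinct at all but finitely many frequencies, so $D=0$. Since $\mathcal R_m\subset\mathcal R_n$, part (c) applies. □

### A.3 Proof of Theorem 2

All the quantities involved are algebraic in $\theta$, so complex parameters may be used.

*Assumption 1.* Consider $\det(\Lambda I-N_\theta(x))$ as a polynomial in $(x,\Lambda)$. If it is irreducible over the algebraic closure of $\mathbb C(\theta)$, its specializations are irreducible outside a hypersurface, by the Bertini–Noether theorem [8, Section 9.4]. Otherwise it has factors monic in $\Lambda$ over a finite extension of $\mathbb C(\theta)$, and its specializations are reducible outside a hypersurface. It therefore suffices to find a nonempty open set of complex parameters on which it is irreducible.

Start with first-order chains having uniform marginals. In an orthonormal basis of centered functions of the category, $A$ may be any small $d\times d$ matrix. The matrix $M(x)-I$ is then similar to $2\sum_{h\ge1}T_h(x)\,\mathrm{sym}(A^h)$.

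Every complex matrix is similar to a symmetric one [11, Section 4.4]. Choose a symmetric $H_0$ similar to the nilpotent Jordan block of size $d$, and let $v$ span its kernel. Then $\mathrm{adj}\,H_0=c_0vv'$ with $c_0\ne0$.

Since $d\ge3$, the hyperplane $\{y:y'v=0\}$ has dimension greater than $d/2$, so it contains a vector with $y'y\ne0$. Choose $b$ with $b'v=1$, and set $H_1=yb'-by'$ and $A_*=H_0+H_1$. Then $H_1v=y$, $\mathrm{sym}\,A_*=H_0$ and $\mathrm{sym}(A_*^2)=H_0^2+H_1^2$.

Put $A=tA_*$ and $x=w/(2t)$. As $t\to0$ we have $2t^hT_h(x)\to w^h$, and $|t^hT_h(x)|\le(|w|+t)^h$. Uniformly for small $|w|$, the series above therefore converges to $wH(w)$, where

$$H(w)=H_0+w(H_0^2+H_1^2)+O(w^2).$$

The characteristic polynomial of $H(0)$ is $\Lambda^d$, and

$$\det H(w)=c_0\,w\,v'H_1^2v+O(w^2)=-c_0(y'y)\,w+O(w^2).$$

By Eisenstein's criterion, the characteristic polynomial of $H(w)$ is irreducible over the convergent power series in $w$. Its $d$ roots are thus distinct on a small circle about zero and are permuted cyclically around it.

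This property survives small uniform perturbations on the circle. It therefore holds for $M(x)$ on the corresponding circle in $x$, for some fixed small $t$. Regard this parameter as a point of the larger family. The additional eigenvalues of $A$ are zero there, so $q$ does not vanish on the circle, and $M_\theta$ is continuous on it as $\theta$ varies. The eigenvalues of $M_\theta$ are consequently permuted cyclically for an open set of complex $\theta$. This implies irreducibility on that set.

*Assumption 2.* We first show that $\chi_\theta(\mu)=\det(\mu I-A)$ is separable, has nonzero constant term, and has the full symmetric group $\mathfrak S_n$ as its Galois group over $\mathbb C(\theta)$. The group of a separable specialization embeds in the generic group, so one subfamily with these properties suffices.

In the Markov and semi-Markov families, the graph on the $n+1$ states has a Hamiltonian cycle and a loop. For Markov chains the cycle is a de Bruijn sequence. For semi-Markov chains it visits each category for $r$ steps in turn. Let the chain follow the cycle, except that it takes one chosen loop with probability $\sigma$. Then

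$$(\mu-1)\chi(\mu)=\mu^{n+1}-\sigma\mu^n-(1-\sigma).$$

Substituting $\sigma=1/(1+z_0^n)$ and $\mu=z_0/z$ turns the equation for the roots into $z^{n+1}+z=z_0^{n+1}+z_0$. The polynomial $z^{n+1}+z$ has simple critical points with distinct critical values. By Hilbert's theorem on such polynomials [19, Section 4.4], $z^{n+1}+z-\tau$ has group $\mathfrak S_{n+1}$ over $\mathbb C(\tau)$. Adjoining the root $z_0$ leaves $\mathfrak S_n$ acting on the others.

In the additive family, $\chi(\mu)=\det(\mu^pI-\sum_kA_k\mu^{p-k})$. Let row $i<d$ of this matrix be $\mu^pe_i'-e_{i+1}'$. Let its last row be $(b_1(\mu),\dots,b_{d-1}(\mu),\mu^p+b_d(\mu))$, with arbitrary polynomials $b_j$ of degree below $p$. Then $\chi=\mu^{pd}+\sum_jb_j(\mu)\mu^{p(j-1)}$ is the general monic polynomial of degree $n$, whose group is $\mathfrak S_n$.

The matrices $O_i=R_i-R_i'$ are values of one rational function of $(\theta,\mu_i)$, so $\mathfrak S_n$ permutes them. They sum to zero because $V$ is symmetric. Suppose that $\sum_{i\in\mathcal I}O_i=0$ in the splitting field, for a proper nonempty $\mathcal I$. Transposing $i\in\mathcal I$ with $j\notin\mathcal I$ gives $O_i=O_j$. All the $O_i$ are then equal, and so all vanish. This would make $\Gamma(1)$ symmetric for every $\theta$, although the family contains irreversible first-order chains.

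Each of the finitely many subsums therefore has a nonzero entry. The product of the Galois conjugates of that entry is a nonzero rational function of $\theta$. Assumption 2 holds wherever these functions, $\chi_\theta(0)$ and the discriminant of $\chi_\theta$ are all defined and nonzero. □

### A.4 Proof of Corollaries 1 and 2

If $D=0$, Theorem 1(c) shows that $\tilde X$ has the pair distributions of $X$ or of its reversal. A first-order transition matrix is a smooth function of $(\pi,\Gamma(1))$. This proves Corollary 1(b) and the first-order case of (a).

In an additive chain, $a_0,A_1,\dots,A_p$ are the coefficients of the regression of $Y_t$ on its last $p$ values. The regressors have a nonsingular covariance matrix because every word has positive probability. Each of the two sets of pair distributions thus comes from at most one additive chain, which proves (c).

The reversal of a semi-Markov chain belongs to the same family: it has the same sojourn laws and the reversed jump chain. It remains to show that pair distributions determine a member of this family.

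Let $\nu_s$ be the probability that a visit to $c_s$ starts at a given time, and put $L_0=\mathrm{diag}(\nu)(I-P)$. Let $\Psi(z)$ be the diagonal matrix of generating functions of the sojourn times, and let $\bar Y_t$ be the vector of all $S$ indicators. The pair distributions determine

$$W(z)=(1-z)\sum_{h\ge1}z^{h-1}\,\mathrm E[(\bar Y_1-\bar Y_0)\bar Y_h'].$$

Given that a visit to $c_s$ starts at time one, the renewal equation shows that $(1-z)\sum_{h\ge1}z^{h-1}\mathrm E\,\bar Y_h'$ is row $s$ of $(I-\Psi P)^{-1}(I-\Psi)$. The expectation of $\bar Y_1-\bar Y_0$ on that event is column $s$ of $L_0$. Hence, for small $z$,

$$W=L_0(I-\Psi P)^{-1}(I-\Psi)=L_0(I+\Phi L_0)^{-1},\qquad\Phi=\Psi(I-\Psi)^{-1}\mathrm{diag}(\nu)^{-1}.$$

Now $W(0)=L_0$ determines $\nu$ and $P$, and $W\Phi L_0=L_0-W$. The rows of $W$ and the columns of $L_0$ each span the vectors with zero sum. So $y'\Phi y_*$ is determined for all such vectors $y,y_*$. Taking $y=e_s-e_t$ and $y_*=e_s-e_{t'}$ with $s,t,t'$ distinct gives $\Phi_{ss}$, and hence the sojourn law of $c_s$. This proves (a).

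For Corollary 2, the integrands in (2) are bounded and have finitely many discontinuities, so their Riemann sums converge to $D^2$. This limit is positive unless the two laws are equal or mutually reversed. In those two cases the features coincide. □

### A.5 Proof of Theorem 3

Let $q$ now be a real polynomial, positive on $[-1,1]$, that clears the poles of $M$ near the closure of $\mathcal E_\rho$. Put $N=qM$. Its eigenvalue $\Lambda$ is a bounded holomorphic function on $\Sigma$. Let $\psi(x)=\prod_{i<j}(\Lambda_i-\Lambda_j)^2$, which is not identically zero. Where $\psi\ne0$, the eigenprojections are

$$\Pi_i=\frac{\mathrm{adj}(\Lambda_iI-N)}{\prod_{j\ne i}(\Lambda_i-\Lambda_j)},\qquad\sum_i\Pi_i=I. \tag{9}$$

They define a meromorphic matrix $\Pi$ on $\Sigma$. The matrix $\psi\Pi$ is bounded, $V\Pi$ is symmetric, and $\Pi=\gamma\gamma'V$ at all but finitely many points of $K$.

We also need continuity of $\varphi=\varphi_\rho$ in $\rho$. The function $1-\log|z|/\log\rho$ is superharmonic on $\mathcal E_\rho$, equals one on $[-1,1]$ and vanishes on the boundary. Its lift to $\Sigma$ therefore dominates $\varphi_\rho$. For $\rho'<\rho''$ near $\rho$, the maximum principle on the smaller surface gives

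$$0\le\varphi_{\rho'}-\varphi_{\rho''}\le1-\log\rho''/\log\rho'. \tag{10}$$

It suffices to prove both parts for small $\eta$, with a fixed multiple of $\eta$ in the exponent.

*Proof of (a).* The left side of the inequality is bounded on $\mathcal N$, so assume $D\le1$. By (10), choose $\rho_1>\rho$ with $\varphi_{\rho_1}\ge\varphi-\eta$. The definition of $\mathcal N$ bounds $\tilde F-F$ on $\mathcal E_{\rho_1}$, and it bounds $\tilde V^{-1}$ and $a$. Thus $\Xi=q(\tilde M-aM)$ is holomorphic and uniformly bounded on $\mathcal E_{\rho_1}$. Equation (6) gives $\|\Xi u\|_1\le CD$.

The matrix $G=\Xi\,\mathrm{adj}(\Lambda I-N)$ is holomorphic and uniformly bounded above $\mathcal E_{\rho_1}$. By (9), $\int_K|G|\,dx\le CD$. Cauchy's estimates bound each derivative of $G$ on $K$. Apply the interpolation inequality

$$\sup|G|\le C_k\|G\|_{L^1}^{k/(k+1)}\|G\|_{C^k}^{1/(k+1)}$$

on each subsegment, with $k$ large, to get $\sup_K|G|\le CD^{1-\eta}$. Since $\log|G|$ is subharmonic, the maximum principle gives the two-constants bound

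$$|G(\zeta)|\le C\,D^{(1-\eta)\varphi_{\rho_1}(\zeta)}.$$

Choose a closed curve around $[-1,1]$ that avoids the zeros of $\psi$ and is so close to the interval that $\varphi_{\rho_1}\ge\kappa-2\eta$ on every sheet above it. Put $\delta=D^{(1-\eta)(\kappa-2\eta)}$. Summing over the sheets with (9) gives $|\Xi|\le C\delta$ on the curve, and hence inside it. By (1), $a=1+O(\delta)$. Therefore $\tilde M=M+O(\delta)$ on $[-1,1]$.

Let $Z=\tilde V-cV$ with $c=\|\gamma\|_2^2/\|\tilde\gamma\|_2^2$. The normalization of the scalings gives $c\,u'Vu=\tilde u'\tilde V\tilde u$, so $\|u'Zu\|_1\le CD$. Symmetry of $\tilde V\tilde M$ and $VM$ gives $ZM-M'Z=O(\delta)$. We claim that

$$Z\mapsto\max_{[-1,1]}|ZM-M'Z|+\|u'Zu\|_1$$

is a norm on symmetric matrices. If it vanishes, $V^{-1}Z$ commutes with $M$ and acts on each eigenline by the scalar $\mathrm{tr}(V^{-1}Z\Pi)$. This meromorphic function equals $\gamma'Z\gamma=0$ on $K$. Because $\kappa>0$, every component of $\Sigma$ contains a subsegment of $K$, so the function vanishes identically and $Z=0$.

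It follows that $\tilde V=cV+O(\delta)$. As $|\tilde V|$ is bounded below, Lemma 1 gives $\tilde\pi=\pi+O(\delta)$. Finally, $\tilde F=\tilde V\tilde M=F+O(\delta)$. □

*Proof of (b).* Let $\zeta_0$ attain the minimum in (5). By (10), choose $\rho_2<\rho$ with $\varphi_{\rho_2}\le\varphi+\eta$ on $\Sigma$. The function $-\varphi_{\rho_2}$ is subharmonic, since it is harmonic off $K$ and takes its minimum on $K$. Apply Lemma 6 to it, with $W_0$ the closure of $\Sigma$. By continuity we obtain $g$, $j$ and a real subsegment $K_0$ containing $\zeta_0$ such that

$$|g|\le1\text{ on }\Sigma,\qquad|g|\le e^{-j}\text{ on }K,\qquad|g|\ge e^{-j(\kappa+4\eta)}\text{ on }K_0.$$

For $k\ge1$ and a complex polynomial $b_k$ of degree at most $d(d+1)/2$, put

$$G_k(x)=b_k(x)\,\psi(x)\sum_{\zeta\text{ above }x}g(\zeta)^k\,V\Pi(\zeta).$$

This symmetric matrix is single-valued and bounded away from the zeros of $\psi$, so it extends holomorphically to $\mathcal E_\rho$. Requiring its constant Chebyshev coefficient to vanish imposes $d(d+1)/2$ homogeneous linear conditions on $b_k$. Choose a solution of unit norm. Then $G_k$ is bounded on $\mathcal E_\rho$ uniformly in $k$, so its $h$th Chebyshev coefficient is at most $C\rho^h$.

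By Lemma 5, for a small $t>0$ independent of $k$, there is $\tilde X\in\mathcal N$ with $\tilde\pi=\pi$ and $\tilde F=F+t\,\mathrm{Re}\,G_k$ on $[-1,1]$. The projections are real there, so

$$\tilde M(x)=\sum_{\zeta\text{ above }x}\Big[\frac{\Lambda(\zeta)}{q(x)}+t\,\psi(x)\,\mathrm{Re}\{b_k(x)g(\zeta)^k\}\Big]\Pi(\zeta). \tag{11}$$

On $[-1,1]$, $|\psi|$ is at most a constant times the smallest gap between eigenvalues. For small $t$, (11) therefore preserves their order, and we may take $\tilde\gamma=\gamma$ at every frequency. On the band, $|\tilde\lambda-\lambda|\le Ce^{-jk}$, so $D\le C_1e^{-jk}$.

By equivalence of norms on polynomials of bounded degree, $|b_k\psi|\ge c>0$ at some point of $K_0$. Multiply $b_k$ by a constant of modulus one so that $b_kg^k$ is real at that point. Then (11) gives

$$\max_{[-1,1]}|\tilde F-F|\ge c\,e^{-jk(\kappa+4\eta)}.$$

Taking the least $k$ with $C_1e^{-jk}\le\varepsilon$ proves the first assertion.

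If $\kappa=0$, some component of $\Sigma$ misses $K$. Repeat the construction with $k=1$, with $g$ the indicator of that component, and with $K_0$ one of its real segments. Then (11) leaves both features unchanged on the band, while $\tilde F\ne F$. □
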